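# The Sharp Conservatism Factor $\sqrt{n\log n}$ for Polynomial-Order Linear Ellipsoidal Observers of Time-Varying Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundedness theorems for set-membership observers do not say how much larger the estimate is than it needs to be. We study this question for $n$-dimensional linear time-varying systems whose model is known in advance and whose input and initial state lie in given ellipsoids. Every such system has a linear observer of order $O(n^{22})$ whose ellipsoid is, at every sampling time and in every direction, within a factor $O(\sqrt{n\log n})$ of the worst-case uncertainty that no estimator can avoid. No smoothness, stability or observability assumption is needed. The factor is sharp for linear observers with data-independent shape matrices: for large $n$, some time-varying system forces a factor $\Omega(\sqrt{n\log n})$ at every order up to $\exp(n^{1/3})$. The gains are designed offline, and we do not bound the cost of computing or storing them.

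## I. Introduction

A set-membership observer returns a set that is guaranteed to contain the state. Ellipsoids are a convenient choice, but sums and intersections of ellipsoids must be overapproximated, and these losses accumulate. An estimate can therefore be bounded and still be far too large.

*Related works:* Recursive ellipsoidal estimation goes back to Schweppe [2]. Parameter selection and boundedness are studied in [3]–[5]. Our starting point is the observer of Jesse, Sun and Hwang [1], which treats the strongly observable and weakly unobservable parts of a time-invariant system separately. Their Theorem 2 bounds the shape matrices uniformly, assuming a smooth input with bounded derivatives, uniform bounds on the tuning parameters and input ellipsoids, and a Gramian lower bound. A bounded constrained-zonotope filter for detectable systems is given in [6], and the existence of state-norm bounds is studied in [7]. Exact recursions [8] have growing complexity, while the filters of [9] have bounded complexity. To our knowledge, none of these works bounds the loss of a recursive ellipsoid in terms of $n$ alone.

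For a single symmetric convex body, John's theorem [10] gives the factor $\sqrt n$. The closest recursive results concern a static polytope whose description arrives in a stream [11], [12]. They obtain factors $O(\sqrt{n\log R})$, where $R$ involves an aspect ratio, a condition number or the stream length. There the polytope is not known in advance, but there are no dynamics and no process noise.

*Contributions:* We replace boundedness by a comparison with all estimators.

1. For every linear time-varying system with a known model and ellipsoidal bounds, an offline-designed linear observer of order $O(n^{22})$ has conservatism $O(\sqrt{n\log n})$ over the infinite horizon (Theorem 2).
2. Its ellipsoids are uniformly bounded if and only if some guaranteed estimator has uniformly bounded diameter (Corollary 1). This removes the additional hypotheses of [1, Theorem 2].
3. For time-varying systems and linear observers of polynomial order with data-independent shapes, the factor is optimal up to a constant (Theorem 3). In particular, this class cannot attain John's factor.

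Several tools are borrowed. The rank-one updates and log-determinant potential follow Khachiyan [13] and [11], [12]. The hierarchy of time grids is inspired by Simon's factorization forests [14]. Lemma 1 uses estimation–control duality, as in [8], and the Hahn–Banach argument of optimal recovery [15]. The noise in the lower bound is built as in proofs of the little Grothendieck theorem [16].

Section II states the problem, Section III constructs the observer, and Section IV gives the two bounds. Section V contains two examples and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Setup

For $K\succeq0$, let $\mathcal E(c,K)=\{c+K^{1/2}u:\|u\|\le1\}$, where $\|\cdot\|$ is the Euclidean norm. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are absolute. Consider

$$\Sigma:\quad \dot x=A(t)x+B(t)w,\qquad y=C(t)x+D(t)w,\qquad x\in\mathbb R^n .$$

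**Assumption 1.** The input is measurable and $w(t)\in\mathcal E(c_w(t),K_w(t))$. The functions $A,B,C,D,c_w,K_w$ are known, measurable and locally bounded.

**Assumption 2.** $x(0)\in\mathcal E(\hat x_0,K_0)$, with $\hat x_0$ and $K_0$ known.

Trajectories satisfying both assumptions are *admissible*. After subtracting the nominal trajectory, we take $c_w=0$ and $\hat x_0=0$. Fix sampling times $0=t_0<t_1<\cdots$. Write $x_k=x(t_k)$, and let $y_k$ be the restriction of $y$ to $(t_{k-1},t_k]$. Define

$$Z_k=\{x_k:\text{ the trajectory is admissible and }y_1=\dots=y_k=0\},\qquad h_k(p)=\sup_{x\in Z_k}p^Tx .$$

The set $Z_k$ is bounded, convex and symmetric. On zero data, every guaranteed estimator must return a superset of $Z_k$, even if it is nonlinear and has unlimited memory.

**Definition 1.** A *linear ellipsoidal observer of order $N$* is a recursion

$$\zeta_k=F_k\zeta_{k-1}+H_ky_k,\qquad \hat x_k=L_k\zeta_k,\qquad \zeta_0=0\in\mathbb R^N, \tag{1}$$

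with linear maps $F_k,H_k,L_k$, together with data-independent matrices $\hat P_k\succeq0$ such that $x_k\in\mathcal E(\hat x_k,\hat P_k)$ on every admissible trajectory. It has *conservatism* $\kappa$ if

$$\sqrt{p^T\hat P_kp}\le\kappa\,h_k(p)\quad\text{for all }p\text{ and }k,$$

that is, if $\mathcal E(0,\hat P_k)\subset\kappa\,\mathrm{cl}\,Z_k$ for all $k$.

Our objective is to find the least conservatism that an order polynomial in $n$ can guarantee. We use three classical facts about a normed space $(U,h)$ of dimension $d\le n$.

- **John** [10]. Some Euclidean norm satisfies $h\le|\cdot|\le\sqrt n\,h$.
- **Auerbach** [17]. There is a basis of unit vectors in which every coefficient of every $u$ has absolute value at most $h(u)$.
- **Rogers–Shephard** [18] **and Brunn.** Let $\mathcal B$ be the unit ball, $F$ a subspace of codimension $r$, and $\mathcal B/F$ the image of $\mathcal B$ in $U/F$. Then

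$$\binom dr^{-1}\le\frac{\operatorname{vol}\mathcal B}{\operatorname{vol}(\mathcal B\cap F)\,\operatorname{vol}(\mathcal B/F)}\le1. \tag{2}$$

For two norms on $U$, put $\nu_U(h,g)=2\log\big(\operatorname{vol}\{h\le1\}/\operatorname{vol}\{g\le1\}\big)$, with value $0$ if $U=\{0\}$. For the restricted and quotient norms, (2) gives

$$|\nu_U-\nu_F-\nu_{U/F}|\le2r\log n. \tag{3}$$

## III. Observer Design

The construction uses $n$ only as an upper bound on dimensions, so we may assume that $n$ exceeds a large absolute constant. Set

$$\kappa=6\sqrt{n\log n},\quad \eta=\frac1{n\log n},\quad \varepsilon=n^{-7},\quad m=n^6,\quad W=3n^7 .$$

### A. Observer Architecture and System Decomposition

One component of the state is reconstructed exactly. The rest is handled by layers $d=0,\dots,n$, where layer $d$ estimates at most $d$ long-lived coordinates. Up to very small residuals, each estimate is built from a lower layer. This prevents losses from accumulating over time.

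Let $V_k=\operatorname{span}Z_k$, on which $h_k$ is a norm. Let $x_k^o$ be the orthogonal projection of $x_k$ onto $V_k^\perp$, so that $x_0^o=0$. Put $\bar y_k=(x^o_{k-1},y_k)$.

**Lemma 1 (System Decomposition).** *For $k\ge1$, $x_k^o$ is a linear function of $\bar y_k$. There is an even, sublinear, lower semicontinuous function $\ell_k:V_{k-1}\times V_k\to[0,\infty]$ such that*

$$h_k(p)=\min_{p'\in V_{k-1}}\big[h_{k-1}(p')+\ell_k(p',p)\big],\qquad p\in V_k. \tag{4}$$

*If $\ell_k(p',p)<\infty$, some linear function of $\bar y_k$ differs from $p^Tx_k-p'^Tx_{k-1}$ by at most $\ell_k(p',p)$ on every admissible trajectory.*

*Proof.* See Appendix A. ∎

For $k<0$, set $x_k=0$, $V_k=\{0\}$ and $\ell_k=0$. Set $\ell_0(0,p)=h_0(p)$. With zero data at indices $k\le0$, Lemma 1 then holds for every integer $k$.

A *functional* is a finite sum $f=\sum_kp_k^Tx_k$ with $p_k\in V_k$, identified with its coefficients. It is *known within* $\beta$ if some linear function $\hat f$ of the data satisfies $|f-\hat f|\le\beta$ on every admissible trajectory.

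A *path* on an integer interval $[a,b]$ is a sequence $p_s\in V_s$ with finite cost

$$\ell_{a,b}(p)=\sum_{a<s\le b}\ell_s(p_{s-1},p_s).$$

Paths form a linear space on which the cost is a seminorm. By Lemma 1, $p_b^Tx_b-p_a^Tx_a$ is known within $\ell_{a,b}(p)$, and

$$h_b(p_b)\le h_a(p_a)+\ell_{a,b}(p). \tag{5}$$

Iterating (4) shows that every vector of $V_b$ ends an *optimal* path, for which (5) is an equality on all subintervals.

### B. Checkpoints and Their Subspaces

A linear space $\mathcal V$ of paths on $[a,b]$ is *persistent* if, for all $v\in\mathcal V$ and $s,s'\in[a,b]$,

$$\begin{gathered}h_s(v_s)\le4n\,h_{s'}(v_{s'}),\qquad \ell_{a,b}(v)\le\varepsilon h_s(v_s),\\ \operatorname{vol}\{v:h_s(v_s)\le1\}\le8\operatorname{vol}\{v:h_{s'}(v_{s'})\le1\}.\end{gathered} \tag{6}$$

The first condition makes each map $v\mapsto v_s$ injective. Denote its image by $\mathcal V_s$. Let $\operatorname{rk}[a,b]$ be the largest dimension of a persistent space on $[a,b]$. It does not increase when the interval grows.

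**Grids.** For $0\le d<n$, the grid $G_d$ contains all integers $\le0$. After a point $g\ge0$, its next point is the least $g'>g$ with $\operatorname{rk}[g,g']\le d$, if there is one. Two properties follow.

- **(G1)** Consecutive points $g<g'$ of $G_d$ satisfy $\operatorname{rk}[g,g']\le d$.
- **(G2)** If $a<b$ and $\operatorname{rk}[a,b]\le d$, then $(a,b]$ meets $G_d$.

For (G2), apply the rule to the last grid point not exceeding $a$.

**Checkpoints.** The checkpoints of layer $d<n$ are every $W$-th point of $G_d$, counted from $0$. Every integer is a checkpoint of layer $n$. The *cell* of a checkpoint $b$ is $[a,b]$, where $a$ is the preceding checkpoint of its layer.

**Lemma 2.** *For each cell $[a,b]$ of layer $d$, there is a subspace $U\subset V_b$ with $\dim U\le d$ such that every path on $[a,b]$ satisfies*

$$\min_{u\in U}h_b(p_b-u)\le n^{5/2}\big(\varepsilon h_a(p_a)+\ell_{a,b}(p)\big). \tag{7}$$

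*If $\mathcal V$ is a $d$-dimensional persistent space on the cell, one may take $U=\mathcal V_b$.*

*Proof.* See Appendix B. ∎

**Blocks.** For a checkpoint $k$ of layer $d$, let $I_d(k)$ be the interval from the $m$-th checkpoint of that layer before $k$ to the $m$-th after it. If the latter does not exist, the interval extends to $\infty$. Let $\lambda_d(k)$ be the least $j<d$ for which $I_d(k)$ meets $G_j$, and set $\lambda_d(k)=d$ if there is none.

We assign each checkpoint a subspace $U_{d,k}$ satisfying (7). In layer $0$ it is $\{0\}$. In layers $d\ge1$ we first group the checkpoints into *blocks*.

- A checkpoint with $\lambda_d(k)<d$ forms a *single block*. Take $U_{d,k}$ from Lemma 2, and regard it as a persistent space $\mathcal V$ on $[k,k]$.
- The checkpoints with $\lambda_d(k)=d$ that lie between the same consecutive points $g<g'$ of $G_{d-1}$ form a *long block*. We allow $g'=\infty$. Choose a $d$-dimensional persistent space $\mathcal V$ on $[g,g')$, and set $U_{d,k}=\mathcal V_k$.

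The space required for a long block exists. Indeed, $\operatorname{rk}[g,b]\ge d$ for $g<b<g'$, with equality once $[g,b]$ contains a cell of layer $d$. If $g'=\infty$, take Auerbach bases for $h_g$ of the spaces on $[g,b]$, and let $b\to\infty$ along a diagonal subsequence. The basis paths are bounded at each index by (6), and the Auerbach property keeps their limits independent. The conditions (6) pass to the limit because $\ell_k$ is lower semicontinuous.

**Windows.** Consider a block of layer $d$ with first checkpoint $\tau$. Put $j=\min(\lambda_d(\tau),d-1)$, and let $s_0<\dots<s_m$ be the last $m+1$ checkpoints of layer $j$ strictly before $\tau$. The block's *window* is $[s_0,\tau]$. With $e=\operatorname{rk}[s_0,\tau]$, we have

$$\lambda_j(s_i)\le e\le j<d,\qquad 1\le i\le m. \tag{8}$$

Here $e\le j$ follows from (G1). The first inequality is trivial if $e=j$. Otherwise the window meets $G_e$ by (G2), and the window lies in $I_j(s_i)$.

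The window also contains the layer-$d$ cell of $\tau$. This is clear for $d=n$. For $d<n$, (G1) and (G2) place at least $mW$ points of $G_d$ in $(s_0,s_m]$.

### C. Ellipsoidal Estimates on the Subspaces

A *local estimate* on $U\subset V_k$ consists of a Euclidean norm $|\cdot|\le h_k$ on $U$, a number $0\le M\le\kappa^2$, and estimates of $p^Tx_k$ for $p\in U$ with error at most $\sqrt M|p|$. The estimates must be linear in $p$ and in the data up to time $k$. Its *potential* is

$$\Phi=M+\nu_U(h_k,|\cdot|).$$

Considering trajectories with zero data shows that $h_k\le\sqrt M|\cdot|\le\kappa|\cdot|$ on $U$.

**Proposition 1.** *Every checkpoint $k$ of every layer $d$ has a local estimate on $U_{d,k}$ with*

$$\Phi\le10\,(d+\lambda_d(k))\log n .$$

The proof is by induction on time, and occupies the rest of this subsection. For $k<0$ or $d=0$, the subspace is zero and we take $M=0$. Now fix a checkpoint $k$ in a block with data $d,\tau,j,s_i,e,\mathcal V$ as above, and assume the proposition at all earlier times. Then

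$$p^Tx_s\text{ is known within }\kappa h_s(p)\qquad(p\in V_s,\ s\le k). \tag{9}$$

For $s<k$ this follows from $U_{n,s}=V_s$, which is the choice made in Appendix B. For $s=k$, use the minimizer in (4) and the estimate at time $k-1$.

All estimates made for the block up to time $k$ will be linear in its *block data*. These are $\bar y_s$ for $s_0<s\le k$, the layer-$n$ estimates for $s_0\le s<k$, and the layer-$j$ estimates at $s_1,\dots,s_m$.

A *model* $\mathcal G$ of mass $M$ is a finite list of functionals $g_i$, called rows, with estimates satisfying $\sum_i(g_i-\hat g_i)^2\le M$ on every admissible trajectory. On the span of the rows, define the Euclidean norm

$$|f|_{\mathcal G}=\min\Big\{\|a\|:f=\sum_i a_ig_i\Big\}.$$

The minimizing coefficients give an estimate that is linear in $f$ and has error at most $\sqrt M|f|_{\mathcal G}$. Adding rows cannot increase this norm. A local estimate gives a model with the same mass and norm, by taking an orthonormal basis as rows.

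For the block, write $|u|_{\mathcal G}=|u^Tx_\tau|_{\mathcal G}$ when $u\in U_{d,\tau}$, and $|v|_{\mathcal G}=|v_\tau|_{\mathcal G}$ when $v\in\mathcal V$. Set $\Phi(\mathcal G)=M+\nu_{U_{d,\tau}}(h_\tau,|\cdot|_{\mathcal G})$.

**Lemma 3 (Initial Model).** *At time $\tau$ there is a model whose rows span all $u^Tx_\tau$ with $u\in U_{d,\tau}$, and which satisfies*

$$\Phi(\mathcal G)\le10(d+j)\log n-\tfrac12\log n, \tag{10}$$

$$\Big|\sum_{i=1}^m u_i^Tx_{s_i}\Big|_{\mathcal G}^2\le m\sum_{i=1}^mh_{s_i}(u_i)^2\qquad\text{for all }u_i\in U_{j,s_i}. \tag{11}$$

*Proof.* See Appendix C. ∎

**Lemma 4 (Refinement).** *Let $\mathcal G$ be the initial model, possibly with added rows. If some $v\in\mathcal V$ has $h_k(v_k)<(1-2\eta)|v|_{\mathcal G}$, then one more row, estimated from the block data at time $k$, lowers $\Phi(\mathcal G)$ by at least $\eta^2/16$.*

*Proof.* See Appendix D. ∎

*Proof of Proposition 1.* Start from the initial model if $k=\tau$, and otherwise from the model left at the block's previous checkpoint. Apply Lemma 4 for as long as possible.

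At every stage, zero data and (6) give

$$(1-\varepsilon)h_k(v_k)\le\sqrt M|v|_{\mathcal G}. \tag{12}$$

Together with the volume condition in (6), this implies

$$\Phi(\mathcal G)\ge M-n\log\max(M,1)-O(1)\ge-n\log n-O(1).$$

Since $\Phi(\mathcal G)\le20n\log n$, we obtain $M\le25n\log n$. Moreover, only $O(n\log n/\eta^2)=O(n^4)$ rows are added over the entire block, even if the block is infinite. In particular, the refinement at time $k$ stops.

Next, estimate $v_k^Tx_k-v_\tau^Tx_\tau$ linearly in $v$, using an Auerbach basis of $\mathcal V$ for $h_\tau$. The error is at most $n\varepsilon h_\tau(v_\tau)\le4n^2\varepsilon h_k(v_k)$. Adding the model's estimate and using (12), we estimate $v_k^Tx_k$ within $(1+\eta)\sqrt M|v|_{\mathcal G}$.

Give $v_k$ the norm $(1-2\eta)|v|_{\mathcal G}$, which is at most $h_k(v_k)$ because refinement has stopped. The corresponding mass is

$$M(1+\eta)^2/(1-2\eta)^2=M+O(1)\le\kappa^2 .$$

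By (6), this local estimate has potential at most $\Phi(\mathcal G)+O(1)$. Now use (10) and $j\le\lambda_d(k)$. ∎

### D. Fusion of the Estimates

Let $\Pi_k$ be the orthogonal projector onto $V_k$. Write the layer-$n$ estimate of $p^Tx_k$ as $p^T\hat x_k^u$ with $\hat x_k^u\in V_k$, and let $|\cdot|_k$ and $M_k$ be its norm and mass.

**Theorem 1 (Estimate of the Full State).** *Under Assumptions 1 and 2, set $\hat x_k=x_k^o+\hat x_k^u$ and define $\hat P_k$ by $p^T\hat P_kp=M_k|\Pi_kp|_k^2$. Then $x_k\in\mathcal E(\hat x_k,\hat P_k)$ and $\sqrt{p^T\hat P_kp}\le\kappa h_k(p)$ for all $p$ and $k$.*

*Proof.* The error $x_k-\hat x_k$ lies in $V_k$, so $|p^T(x_k-\hat x_k)|\le\sqrt{M_k}|\Pi_kp|_k$ for every $p$. This is the inclusion. The second claim follows from $M_k\le\kappa^2$ and $|\Pi_kp|_k\le h_k(\Pi_kp)=h_k(p)$. ∎

**Algorithm 1.**

1. Offline, determine the grids, blocks and subspaces.
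2. Offline, in order of time, initialize each block by Lemma 3 and refine it by Lemma 4. This fixes all coefficients and all $\hat P_k$.
3. Online, update $x_k^o$ and keep a running sum for each estimate whose window has opened.
4. At time $k$, read off the local estimates that are due, add their contributions to the running sums, and return $\mathcal E(\hat x_k,\hat P_k)$.

## IV. Performance Analysis

We first bound the memory needed by steps 3 and 4.

**Lemma 5.** *Algorithm 1 has a realization (1) of order $O(n^{22})$.*

*Proof.* Call a block *open* from the start of its window to its last checkpoint. A single block produces one vector of dimension at most $n$, linear in its block data, so it needs $n$ running sums. A long block passes through $O(n^4)$ models. It needs $n$ sums for each of them and $n$ more for the differences $v_k^Tx_k-v_\tau^Tx_\tau$, hence $O(n^5)$ in total. Storage is reused when a block closes.

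Fix a time $k$ and layers $j<d$. At most one open block of layer $d$ has $\tau<k$. Consider the open blocks that draw on layer $j$ and have $\tau\ge k$. For each of them, $(k,\tau)$ contains at most $m$ checkpoints of layer $j$. All these $\tau$ therefore lie in an interval $J$ containing $O(mW)$ points of $G_j$.

Different long blocks lie in different gaps of $G_{d-1}$, so there are $O(mW)$ of them. For a single block, $I_d(\tau)$ meets $G_j$. This interval lies in $J$ for all but at most $2m$ checkpoints $\tau\in J$, and each point belongs to at most $2m+1$ such intervals. Hence there are $O(m^2W)$ single blocks.

Summing over layers and including $x_k^o$ and $\hat x_k$, the order is $O(n^3m^2W+n^6mW)=O(n^{22})$. All updates are linear. ∎

**Theorem 2 (Upper Bound).** *There is an absolute constant $c_1$ with the following property. For every $n\ge2$, every system $\Sigma$ satisfying Assumptions 1 and 2, and every choice of sampling times, there is a linear ellipsoidal observer of order at most $c_1n^{22}$ such that*

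$$Z_k\subset\mathcal E(0,\hat P_k)\subset c_1\sqrt{n\log n}\;\mathrm{cl}\,Z_k\qquad\text{for all }k\ge0 .$$

*Proof.* Combine Theorem 1 and Lemma 5. The left inclusion is the containment guarantee on zero data. Small $n$ are absorbed in $c_1$. ∎

**Corollary 1 (Boundedness).** *Under Assumptions 1 and 2, the following are equivalent:*

1. *The matrices $\hat P_k$ of Theorem 2 are uniformly bounded.*
2. *Some guaranteed set estimator has uniformly bounded diameter.*
3. *The sets $Z_k$ are uniformly bounded.*

*They hold if $A,B,C,D$ are constant, $(A,C)$ is detectable and $K_w$ is bounded.*

*Proof.* The implication 1⇒2 is immediate, 2⇒3 follows from zero data, and 3⇒1 follows from Theorem 2. In the detectable case, choose $L$ with $A-LC$ Hurwitz. A trajectory with zero output satisfies $\dot x=(A-LC)x+(B-LD)w$, which gives 3. ∎

Thus our ellipsoids are bounded whenever those of any guaranteed observer are. The two-sided bound of [1, Theorem 2] then holds for $\hat P_k+\mu I$, for any $\mu>0$.

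The logarithm in Theorem 2 cannot be removed.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c_2>0$ such that, for all sufficiently large $n$, some $n$-dimensional time-varying system with scalar output, $A=0$ and $K_w=K_0=I$ has the following property. Every linear ellipsoidal observer of order at most $\exp(n^{1/3})$ has conservatism at least $c_2\sqrt{n\log n}$.*

*Proof.* See Appendix E. ∎

**Remark 1.** The upper bound uses the plant only through Lemma 1. It therefore also covers sampled outputs, discrete-time systems, and compact symmetric convex uncertainty sets such as boxes. With sampled or discrete-time data, the maps $H_k$ are matrices. With continuous data we claim only linearity: when $D$ is rank deficient, recovering $x_k^o$ exactly can require derivatives of $y$.

**Remark 2.** The order counts the stored quantities that depend on the data. The gains vary with time and may depend on future model coefficients, although the estimates use only past outputs. The exponent $22$ has not been optimized, and Theorem 2 is an existence result rather than a practical design.

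## V. Illustrative Examples

Both examples are time invariant, with $C=0$, $D=0$ and $t_k=k$.

### A. Example 1: One-Step Propagation

Take $A=-\operatorname{diag}(1,\delta)$ with $0<\delta<1$, and $B=K_w=K_0=I$. The standard propagation rule, used in [1, Eq. (10)], reads

$$P_k=\frac{e^AP_{k-1}e^{A^T}}{\alpha_k}+\frac1{1-\alpha_k}\int_0^1e^{2As}ds,\qquad P_0=I,\quad 0<\alpha_k<1 .$$

The half-widths of $Z_k$ along the two axes are at most $1$ and $1/\delta$. Suppose the rule has conservatism $\kappa$. The first diagonal entry forces $1-\alpha_k\ge2/(5\kappa^2)$. The second entry is then at least $\exp\big(k(2/(5\kappa^2)-2\delta)\big)$, and it must stay bounded. Hence $\kappa^2\ge1/(5\delta)$.

No tuning of this rule gives a factor depending only on $n$, even for $n=2$. Theorem 2 gives a factor independent of $\delta$.

### B. Example 2: A Time-Invariant Lower Bound

Let $a_i=R^{-2i}$ with $R$ large. Take $A=-\operatorname{diag}(a_i)$, $B=(a_1,\dots,a_n)^T$, $K_w=1$ and $K_0=I$. Then $Z_k\subset[-1,1]^n$.

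The kernel $a_ie^{-a_is}$ has total mass $1$, of which $\theta=e^{-1/R}-e^{-R}$ lies on $[R^{2i-1},R^{2i+1})$. These intervals are disjoint. For $k\ge R^{2n+1}$, choosing the sign of $w(k-s)$ separately on each gives $h_k(p)\ge(2\theta-1)\|p\|_1$.

Suppose an ellipsoid with shape matrix $P$ contains $Z_k$. By symmetry, so does $\mathcal E(0,P)$. Averaging $p^TPp$ over sign vectors gives $\operatorname{tr}P\ge(2\theta-1)^2n^2$. Some coordinate half-width is therefore at least $(2\theta-1)\sqrt n$. Letting $R\to\infty$ shows that no ellipsoidal estimator can guarantee a factor below $\sqrt n$, even with unlimited memory.

## VI. Conclusion

For known time-varying linear systems with ellipsoidal uncertainty, the optimal worst-case conservatism of polynomial-order linear observers with data-independent ellipsoids is $\Theta(\sqrt{n\log n})$. For time-invariant systems, our results place it between $\sqrt n$ and $O(\sqrt{n\log n})$. That gap, the least order needed, and efficient computation of the gains remain open.

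## Appendix A: Proof of Lemma 1

Write $w=K_w^{1/2}\bar w$. Consider the linear space of pairs $\omega=(x_{k-1},\bar w)$, with $\bar w$ bounded and measurable on $(t_{k-1},t_k]$. Give it the seminorm $[\omega]=\sup_t\|\bar w(t)\|$. Both $x_k$ and $\bar y_k$ are linear in $\omega$.

If $\bar y_k=0$, a small positive multiple of $\omega$ starts in $Z_{k-1}$, has admissible input and has zero output. Thus $x_k\in V_k$. So $x_k^o$ vanishes on the kernel of $\bar y_k$ and is a linear function of $\bar y_k$.

Let $\mathcal R\subset V_{k-1}\times V_k$ be the set of pairs $(x_{k-1},x_k)$ with $[\omega]\le1$ and $\bar y_k=0$. Define

$$\ell_k(p',p)=\sup_{(x',x)\in\mathcal R}(p^Tx-p'^Tx').$$

The set $Z_k$ is the projection of $\mathcal R\cap(Z_{k-1}\times V_k)$ onto the second factor. Both convex sets are symmetric, so their relative interiors contain $0$. The support function of their intersection is then the infimal convolution of their support functions, and the infimum is attained [19, Corollary 16.4.1]. This is (4).

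If $\ell_k(p',p)$ is finite, then $f=p^Tx_k-p'^Tx_{k-1}$ is bounded by $\ell_k(p',p)[\omega]$ on the kernel of $\bar y_k$. Hahn–Banach extends this restriction to a linear form $\psi$ with the same bound on the whole space. The difference $f-\psi$ vanishes on the kernel, so it is the required linear function of $\bar y_k$. ∎

## Appendix B: Proof of Lemma 2

For $d=n$, take $U=V_b$. Now let $d<n$, and put $\Gamma(p)=\varepsilon h_a(p_a)+\ell_{a,b}(p)$. By (5), $\Gamma(p)\ge\varepsilon h_b(p_b)$. Call a linear space of paths *cheap* if $\Gamma(v)\le h_b(v_b)/n$ on it.

**Step 1: a cheap space has dimension at most $d$.** On a cheap space, put $N_s(v)=h_s(v_s)+\ell_{s,b}(v)$. By (5), $N_s$ is nonincreasing in $s$, and

$$h_b(v_b)\le N_s(v)\le h_b(v_b)/\varepsilon,\qquad (1-1/n)N_s(v)\le h_s(v_s)\le N_s(v).$$

In particular, all these expressions are norms on the space. Choose an Auerbach basis $v^i$ for $h_b$, and set

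$$\Psi(s)=\log_2\operatorname{vol}\{N_s\le1\}+\frac2\varepsilon\sum_i\ell_{a,s}(v^i).$$

Both terms are nondecreasing, and $\Psi(b)-\Psi(a)\le n\log_2(1/\varepsilon)+2/\varepsilon<W$. The cell consists of $W$ gaps of $G_d$, so one gap $[g,g']$ has $\Psi(g')-\Psi(g)\le1$. We check (6) on this gap.

- The cost satisfies $\ell_{g,g'}(v)\le\frac\varepsilon2h_b(v_b)\le\varepsilon h_s(v_s)$.
- The unit balls of the norms $h_s(v_s)$ have volume ratios at most $2(1-1/n)^{-n}\le8$.
- Apply (2) to the nested balls of $N_g$ and $N_{g'}$, with $F=\mathbb Rv$. Their volume ratio is at least $N_g(v)/(nN_{g'}(v))$. Hence $N_g\le2nN_{g'}$, which gives $h_s(v_s)\le4nh_{s'}(v_{s'})$.

The space is therefore persistent on $[g,g']$, and (G1) bounds its dimension by $d$.

**Step 2: construction of $U$.** The formula $\gamma(c)=\inf\{\Gamma(p):p_b=c\}$ defines a norm on $V_b$. Let $|\cdot|_1$ and $|\cdot|_2$ be John norms for $h_b$ and $\gamma$. Choose a basis $c_i$ that is orthonormal for the first and orthogonal for the second. Let $U$ be spanned by those $c_i$ with $|c_i|_2<n^{-2}$.

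Each such $c_i$ ends a path $p^i$ with $\Gamma(p^i)\le n^{-2}$. For $c=\sum a_ic_i\in U$,

$$\Gamma\Big(\sum a_ip^i\Big)\le n^{-2}\sqrt n\,|c|_1\le h_b(c)/n .$$

These paths span a cheap space, so $\dim U\le d$. For any $c\in V_b$, the component along the remaining basis vectors has $h_b$-norm at most $n^2|c|_2\le n^{5/2}\gamma(c)$. This proves (7).

**Step 3: the choice $U=\mathcal V_b$.** Suppose a path $q$ violates (7) for this choice. For $v\in\mathcal V$, put $H=h_b(v_b+q_b)$, so that $H>n^{5/2}\Gamma(q)$. By (6),

$$\Gamma(v)\le5n\varepsilon h_b(v_b)\le5n\varepsilon H+5n\Gamma(q).$$

Consequently $\Gamma(v+q)\le\big(5n\varepsilon+(5n+1)n^{-5/2}\big)H\le H/n$. Thus $\mathcal V+\mathbb Rq$ is cheap and has dimension $d+1$, contradicting Step 1. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal W$ be an $e$-dimensional persistent space on the window. Fix $i\in\{1,\dots,m\}$, and write $s=s_i$, $U'=U_{j,s}$ and $U=U_{d,\tau}$. Let $|\cdot|'$ be the norm of the local estimate on $U'$. By induction and (8), its potential is at most $10(j+e)\log n$. We extend its model to a model $\mathcal G_i$.

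**Matching subspaces.** Choose an Auerbach basis $v^1,\dots,v^e$ of $\mathcal W$ for $h_\tau$. The cells of $s$ and $\tau$ lie in the window. With $\gamma=5n^{-7/2}$, (6) and (7) give $u_l\in U$ and $u_l'\in U'$ such that

$$h_\tau(u_l-v^l_\tau)\le\gamma,\qquad h_s(u'_l-v^l_s)\le\gamma .$$

Define linear maps by $\pi v^l=u_l$ and $\pi'v^l=u_l'$. Since $4n^2\gamma\le1/n$,

$$h_\tau(\pi v-v_\tau)\le\tfrac1nh_\tau(v_\tau),\qquad h_s(\pi'v-v_s)\le\tfrac1nh_s(v_s). \tag{13}$$

Hence $F=\pi\mathcal W$ and $F'=\pi'\mathcal W$ have dimension $e$. Their codimensions $r$ in $U$ and $r'$ in $U'$ are at most $d-e$.

**Restriction to $F'$.** Since $h_s\le\kappa|\cdot|'$ and $\kappa\le n$, we have $\nu_{U'/F'}\ge-2r'\log n$. By (3),

$$\nu_{F'}(h_s,|\cdot|')\le\nu_{U'}(h_s,|\cdot|')+4r'\log n. \tag{14}$$

**Transfer to $F$.** By (6) and (9), each functional $u_l^Tx_\tau-u_l'^Tx_s$ is known within $\varepsilon+2\kappa\gamma\le3\kappa\gamma$. Divide these functionals by $3\kappa\gamma\sqrt n$ and add them as rows. The mass grows by at most $1$.

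The coefficient vector of $v\in\mathcal W$ has squared length at most $nh_\tau(v_\tau)^2$. Also $h_\tau(v_\tau)\le2h_s(\pi'v)\le2\kappa|\pi'v|'$, by (5), (6) and (13). Therefore

$$|\pi v|_{\mathcal G_i}^2\le(1+36\kappa^4\gamma^2n^2)(|\pi'v|')^2\le(1+1/n)(|\pi'v|')^2 .$$

Pull the norms back to $\mathcal W$. Factors $1\pm1/n$ change volumes by bounded factors, so (13) and the volume condition in (6) yield

$$\nu_F(h_\tau,|\cdot|_{\mathcal G_i})\le\nu_{F'}(h_s,|\cdot|')+O(1). \tag{15}$$

**Extension to $U$.** Choose $h_\tau$-unit vectors $c_1,\dots,c_r\in U$ whose classes form an Auerbach basis of $U/F$. Add the rows $c_l^Tx_\tau/\kappa$. By (9), the mass grows by at most $r$. On $U/F$, the model norm is at most $\kappa\sqrt n$ times the norm induced by $h_\tau$. Thus $\nu_{U/F}\le3r\log n$, and (3) gives

$$\nu_U(h_\tau,|\cdot|_{\mathcal G_i})\le\nu_F(h_\tau,|\cdot|_{\mathcal G_i})+5r\log n. \tag{16}$$

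Combining (14)–(16) with the added mass,

$$\Phi(\mathcal G_i)\le10(j+e)\log n+(d-e)(9\log n+1)+O(1).$$

Since $d-e\ge1$ and $n$ is large, $\mathcal G_i$ satisfies (10).

**Averaging.** Let $\mathcal G$ consist of all rows of $\mathcal G_1,\dots,\mathcal G_m$, divided by $\sqrt m$. Its mass is the mean of their masses, and

$$\Big|\frac1m\sum_i f_i\Big|_{\mathcal G}^2\le\frac1m\sum_i|f_i|_{\mathcal G_i}^2 .$$

Taking $f_i=m\,u_i^Tx_{s_i}$ gives (11).

Let $P$ and $P_i$ be the Gram matrices of the model norms on $U$, in a common basis. Minimizing over decompositions gives $P\preceq(\frac1m\sum_iP_i^{-1})^{-1}$. By concavity of $\log\det$, we get $\log\det P\le\frac1m\sum_i\log\det P_i$. Since $\nu_U$ equals $\log\det P$ plus a constant independent of the model, (10) follows. ∎

## Appendix D: Proof of Lemma 4

Normalize $|v|_{\mathcal G}=1$, and put $f_0=v_\tau^Tx_\tau$ and $h=h_k(v_k)<1-2\eta$. Let $q$ be an optimal path on $[s_0,k]$ ending at $v_k$. Then $h_s(q_s)+\ell_{s,k}(q)=h$ for all $s$.

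**Decomposing $f_0$.** Call $i\in\{1,\dots,m\}$ *good* if $\ell_{s_{i-1},s_i}(q)\le n^{-9/2}$. The total cost is at most $1$, so the number $m'$ of good indices is at least $m(1-n^{-3/2})$.

For each good $i$, (7) gives $u_i\in U_{j,s_i}$ with $h_{s_i}(q_{s_i}-u_i)\le\Delta:=2n^{-2}$. Put $\alpha_i=h_{s_i}(q_{s_i})+\Delta$. Then $0<\alpha_i\le1$ and $h_{s_i}(u_i)\le\alpha_i$. We have

$$f_0-u_i^Tx_{s_i}=(v_\tau^Tx_\tau-v_k^Tx_k)+(q_k^Tx_k-q_{s_i}^Tx_{s_i})+(q_{s_i}-u_i)^Tx_{s_i}.$$

By (6), optimality of $q$ and (9), this functional is known within

$$\varepsilon+(h-\alpha_i+\Delta)+\kappa\Delta\le h-\alpha_i+\eta/2 .$$

Let $\alpha$ be the harmonic mean of the good $\alpha_i$, and set $\beta_i=\alpha/(m'\alpha_i)$. Summing over good indices, $\sum\beta_i=1$ and $\sum\beta_i\alpha_i=\alpha$. For $f=\sum\beta_iu_i^Tx_{s_i}$, (11) gives

$$|f|_{\mathcal G}\le\alpha\sqrt{m/m'}\le\alpha+\eta/2 .$$

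The remainder $g=f_0-f$ is known within $b=h-\alpha+\eta/2\ge0$. Hence $|f|_{\mathcal G}+b\le1-\eta$.

**Adding the row.** In the inner product of $\mathcal G$, put $\sigma=\langle f_0,g\rangle=1-\langle f_0,f\rangle$. Then $b+\eta\le\sigma\le2$ and $|g|_{\mathcal G}^2\le2\sigma$. Add the row $\sqrt\rho\,g$, with $\rho=\eta/(4\sigma^2)$. The mass increases by $\rho b^2\le\rho\sigma(\sigma-\eta)$.

The new squared norm of a functional $z$ in the span is

$$\min_{a\in\mathbb R}\big(|z-a\sqrt\rho\,g|_{\mathcal G}^2+a^2\big)=|z|_{\mathcal G}^2-\frac{\rho\langle z,g\rangle^2}{1+\rho|g|_{\mathcal G}^2}.$$

This is a rank-one change, and $f_0$ corresponds to a unit vector of $U_{d,\tau}$. The Gram determinant on that space is therefore multiplied by at most $1-\rho\sigma^2/(1+2\rho\sigma)$. The change in $\Phi$ is at most

$$\rho\sigma(\sigma-\eta)-\rho\sigma^2(1-2\rho\sigma)=-\frac{\eta^2}{8\sigma}\le-\frac{\eta^2}{16}.\qquad∎$$

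## Appendix E: Proof of Theorem 3

The system offers far more measurements than the observer can retain. We select a time at which the ones that matter have been forgotten.

Let $L$ be the largest integer with $2L^8\le n$, and put $r=L^6$ and $Q=\lceil2n\exp(n^{1/3})\rceil$. Consider the rooted $Q$-ary tree of depth $L$.

**A family of sets.** Let $\Omega=\{1,\dots,r\}\times\{1,\dots,2L\}$. We assign each nonroot node $\mu$ a set $S_\mu\subset\Omega$ of size $r$, such that:

- the sets along any branch are pairwise disjoint;
- $|S_\mu\cap S_{\mu'}|\le2r/L$ whenever $\mu\ne\mu'$.

To do so, work downward from the root and let $S_\mu$ be the graph of a random function $\{1,\dots,r\}\to\{1,\dots,2L\}$. Independently for each argument, choose the value uniformly among those not used by an ancestor. Two distinct nodes agree at a given argument with probability at most $1/L$. By Hoeffding's inequality, a given pair violates the second condition with probability at most $\exp(-2r/L^2)=\exp(-2L^4)$. There are at most $4Q^{2L}=\exp(O(L^{11/3}))$ pairs, so a valid choice exists for large $n$.

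**The system.** Index $2rL^2=2L^8$ state coordinates by pairs $(i,c)$, with $i\in\Omega$ and *column* $c\in\{1,\dots,L\}$. Any remaining coordinates stay constant. The input ranges over the unit ball of $\mathbb R^n$, and $t_k=k$. There are two kinds of unit step:

- *Exciting column $c$:* $\dot x=nE_cw$ and $y=0$, where $E_c$ is the coordinate projector onto that column.
- *Measuring a vector $\sigma$:* $\dot x=0$ and $y=\sigma^Tx+w_1$.

A *visit* to a node of depth $d-1$, where $1\le d\le L$, consists of the following steps.

1. Excite column $d$.
2. For each child $\mu$, measure every vector with entries $\pm1$ on $S_\mu\times\{1,\dots,d\}$ and $0$ elsewhere. These measurements form the node's *batch*.
3. If $d<L$, visit the children in turn.

The system performs one visit to the root, and its matrices vanish afterwards. We use only inputs that are constant on each step, so each $y_k$ is a scalar.

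**Choosing a branch.** Take an observer of order $N\le\exp(n^{1/3})$ and conservatism $\kappa$. We may assume $\kappa\le n$. Let $\mu_0$ be the root, and suppose $\mu_{d-1}$ has been chosen.

The observer state after the batch of $\mu_{d-1}$ depends on that batch through $N$ linear forms. For every later estimate, the vector of coefficients on this batch therefore lies in a fixed space $\mathcal H$ of dimension at most $N$. Take an Auerbach basis of $\mathcal H$ for the $1$-norm. Its vectors have total $1$-norm at most $N$, so the measurements of some child $\mu_d$ carry at most $N/Q$ of this total. By the Auerbach property, those measurements carry at most a fraction $N/Q$ of the $1$-norm of every vector in $\mathcal H$.

This defines $\mu_1,\dots,\mu_L$. Call their measurements *marked*, and let $T$ be the end of the batch of $\mu_{L-1}$. Put

$$\mathcal A_d=S_{\mu_d}\times\{1,\dots,d\},\qquad \mathcal A=\bigcup_{d=1}^L\mathcal A_d,\qquad P=\hat P_T .$$

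The union is disjoint. Columns $1,\dots,d$ do not change between the batch of $\mu_{d-1}$ and time $T$. Hence $h_T(\sigma)\le1$ for every sign vector $\sigma$ on $\mathcal A_d$. Averaging $\sigma^TP\sigma\le\kappa^2$ over these vectors gives

$$\sum_{a\in\mathcal A_d}P_{aa}\le\kappa^2. \tag{17}$$

For $a\in\mathcal A$, write $(\hat x_T)_a=\sum_k\phi_{a,k}y_k$, summing over measurement steps. Taking $x\equiv0$ and arbitrary measurement errors gives $\sum_k|\phi_{a,k}|\le\sqrt{P_{aa}}\le\kappa$. By the choice of the branch,

$$\sum_{k\text{ marked}}|\phi_{a,k}|\le\kappa N/Q\le\tfrac12. \tag{18}$$

**A random admissible trajectory.** Let $\Lambda_d=\sum_{l=1}^d1/l$ and $\beta^2=L/(6r\Lambda_L)$. For $a=(i,c)\in\mathcal A_d$, put

$$b_a=\frac\beta{d-c+1},$$

and let $\omega_a$ be independent uniform signs. Start from $x(0)=0$. When column $c$ is excited at the start of the visit to $\mu_{c-1}$, move each of its coordinates $a\in\mathcal A$ to $b_a\omega_a$. Apply no other excitation. This is admissible because $b_a\le1$.

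Consider an unmarked measurement up to time $T$, belonging to a node $\mu$. Let $s$ be the largest index such that the visit to $\mu_{s-1}$ has begun. Only columns $1,\dots,s$ can be nonzero. The node $\mu$ is a strict descendant of $\mu_{s-1}$ and differs from every $\mu_d$. So $S_\mu$ is disjoint from $S_{\mu_d}$ for $d<s$, and meets it in at most $2r/L$ points for $d\ge s$. The noiseless output thus has the form $\sum_az_a\omega_a$, with

$$\|z\|^2\le\frac{2r\beta^2}L\sum_{d=s}^L\sum_{c=1}^s\frac1{(d-c+1)^2}\le\frac{2r\beta^2}L\Lambda_L=\frac13 .$$

The second inequality holds because $d-c+1=l$ for at most $l$ pairs in the sum.

The vectors $(\mathbb E[\xi\omega_a])_a$, where $\xi$ ranges over functions of the signs with $|\xi|\le1$, form a compact convex set. Its support function at $u$ is $\mathbb E|\sum_a u_a\omega_a|$. This is at least $\|u\|/\sqrt3$, by Hölder's inequality and $\mathbb E(\sum_a u_a\omega_a)^4\le3\|u\|^4$. The set therefore contains $-z$.

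Use the corresponding $\xi$ as the measurement error. Then $\mathbb E[y_k\omega_a]=0$ for all $a$ at every unmarked step. At marked steps use zero error, so that $|\mathbb E[y_k\omega_a]|\le b_a$.

**Conclusion.** By (18), $\mathbb E[\omega_a(x_T-\hat x_T)_a]\ge b_a/2$. Extend $\omega$ by zero outside $\mathcal A$. Every realization is admissible, so containment and (17) give

$$\frac12\sum_ab_a\le\mathbb E\big[\omega^T(x_T-\hat x_T)\big]\le\mathbb E\sqrt{\omega^TP\omega}\le\kappa\sqrt L .$$

Since $\Lambda_d\ge d\Lambda_L/L$, we have $\sum_ab_a=r\beta\sum_d\Lambda_d\ge r\beta L\Lambda_L/2$. Hence

$$\kappa^2\ge\frac{rL^2\Lambda_L}{96}\ge\frac{L^8\log L}{96}\ge c_2^2\,n\log n .\qquad∎$$
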